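# The Price of Debiasing the $k$-th Largest Mean in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Prices in search advertising are set by order statistics of unknown means, and such quantities have no unbiased estimator. We determine, up to universal constants, how small the bias can be made by any combination of a multi-armed bandit (MAB) algorithm and an estimator. Suppose there are $n$ arms and $T$ pulls, and the variance may exceed the minimax rate for squared error by a factor $e^L$, where $L$ is at least a universal constant. We show that the least worst-case bias for the $k$-th largest mean, $k\le (n+1)/2$, is of order
$$\min\left\{1,\ \sqrt{\frac nT\,\log\Big(1+\frac{k}{\min\{L,T\}}\Big)}\right\}.$$
For the largest mean, dividing the bias by $K$ multiplies the variance by $e^{\Theta(K^2)}$, until the bias reaches a floor of order $\sqrt n/T$. For the median, only a constant factor can be gained until the variance is inflated by $\exp(n^{1-o(1)})$. The same formula gives the least revenue bias of a two-stage auction with $k-1$ identical slots.

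## 1 Introduction

A search engine that learns click probabilities with a MAB algorithm uses its estimates twice, to rank the ads and to price them. The winner of a single slot pays according to the largest score among its competitors. With several slots, the prices depend on the second, third and later scores. An error in these quantities that is systematic changes the expected revenue and the advertisers' incentives.

Xu, Qin and Liu [23] identified two sources of systematic error. One is sample selection bias, which they remove with a held-out click log. The other is the bias in "estimation of the largest mean" (ELM), which survives even when every individual estimate is unbiased. Exact unbiasedness is impossible here [2, 7], so they suggest a data-splitting correction and test it in simulations. This leaves a basic question open. If we may design both the MAB algorithm and the estimator, how much of the ELM bias can be removed, and at what price?

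We answer this question for every number of arms, every budget and every rank. The answer covers all variances from the order of the minimax squared error up to infinity, and the upper and lower bounds match with no logarithmic gap. At the smallest variance, bias $\varepsilon$ takes about $n\log(1+k)/\varepsilon^2$ pulls, which is the sample complexity of selecting the top $k$ arms. With unrestricted variance it takes about $\sqrt{nk}/\varepsilon$ pulls, a rate of the kind known from quantum search. One formula joins these two ends.

The lower bound extends the mean of an arbitrary adaptive estimator to complex click probabilities and complex priors. The upper bound builds a bandit algorithm from subroutines with signed weights, which can trade variance against pulls at a chosen exchange rate.

## 2 Setting

There are $n\ge2$ arms with unknown means $\mu\in[0,1]^n$. A *pull* of arm $i$ returns an independent Bernoulli($\mu_i$) variable. We write $\mu_{(1)}\ge\dots\ge\mu_{(n)}$ for the ordered means. Exchanging successes and failures reverses the order, so we assume $1\le k\le (n+1)/2$ without loss of generality. Rewards with arbitrary distributions on $[0,1]$ reduce to this model by randomized rounding.

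Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.1 The Two-Stage Auction

In the advertising application, ad $i$ has a bid $b_i\in[0,1]$ and a click-through rate (CTR) $\rho_i$. Its score is $\mu_i=b_i\rho_i$. Displaying the ad once and counting a click with probability $b_i$ is a pull of arm $i$.

We use the framework of [23], extended to $k-1$ identical slots.

1. The advertisers submit their bids.
2. **Learning stage:** the search engine makes at most $T$ ad displays, chosen by any MAB algorithm.
3. **Auction stage:** it selects $k-1$ winners and fixes a per-click price $p_i$ for each.

With known CTRs, the uniform-price auction earns $\mu_{(k)}$ per slot and impression. For $k=2$ it is the second price auction.

### 2.2 Characterizing Estimators

**Definition 2.1.** An *estimator with budget $T$* is a randomized algorithm that makes at most $T\ge1$ adaptively chosen pulls and outputs a real number $Z$, integrable under every $\mu$. Its *bias* is $\sup_\mu|\mathbb E_\mu Z-\mu_{(k)}|$ and its *variance* is $\sup_\mu \mathrm{Var}_\mu Z$.

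The definition includes any MAB algorithm followed by data splitting, the bootstrap, shrinkage or any other correction. For $L\in[1,\infty]$ we put
$$\ell=\min\{L,T\},\qquad \beta(L)^2=\min\Big\{1,\ \frac nT\log\Big(1+\frac k\ell\Big)\Big\},\qquad \sigma=\beta(1).$$
Since $(1+k/\ell)^\ell\ge1+k$, we have
$$\sigma^2\le \ell\,\beta(L)^2. \tag{2.1}$$
Changing $T$ or $L$ by a constant factor changes $\beta(L)$ by at most a constant factor.

**Theorem 2.1.** *There is a universal constant $L_0$ such that, for all $n,k,T$ and all $L\in[L_0,\infty]$, the infimum of the bias over estimators with budget $T$ and variance at most $e^L\sigma^2$ lies between $c\beta(L)$ and $C\beta(L)$.*

The two halves are Theorems 3.1 and 4.1. They also show that the minimax mean squared error is of order $\sigma^2$, so $e^L$ measures the inflation of the variance over its natural scale.

**Example 2.1. The largest mean.** Let $k=1$ and $T\ge n$, so that $\sigma\asymp\sqrt{n/T}$. For $C\le K\le c\sqrt T$, a bias of $\sigma/K$ can be achieved with $L=O(K^2)$ and requires $L=\Omega(K^2)$. The same holds for every fixed rank.

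**Example 2.2. The median.** Let $k=\lceil n/2\rceil$. For any fixed $\alpha<1$, the least bias stays of order $\sigma$ for all $L\le n^\alpha$.

**Example 2.3. Unrestricted variance.** We have $\beta(\infty)\asymp\min\{1,\sqrt{nk}/T\}$. In particular, $O(\sqrt n/\varepsilon)$ pulls give bias $\varepsilon$ for the largest mean, even when this budget leaves most arms unpulled.

### 2.3 Related Work

Unbiased estimators of ordered means were ruled out in [2, 7]. Doss and Sethuraman [8] showed that, when no unbiased estimator exists, vanishing bias forces diverging variance. Hirano and Porter [11] proved a local asymptotic impossibility theorem for nondifferentiable functionals, and [6] gives general bias-variance inequalities. Particular estimators of the largest mean are studied in [1, 21, 22]. Van Hasselt [21] explicitly sets aside the question of how samples should be collected to minimize bias. Polynomial approximation is a standard tool for nonsmooth functionals in fixed designs [5, 17]. We know of no earlier matching bounds on the bias under adaptive sampling as a function of $n$, $T$ and the variance, even for $k=1$.

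The rate $n\log(1+k)/\varepsilon^2$ is known for selecting the top $k$ arms [9, 14, 15]; see also [10] for noisy threshold functions. The quantity $\sqrt{nk}$ is the approximate degree of a threshold function [20] and governs quantum selection [18].

The closest results are the degree-weight trade-offs of Bogdanov, Mande, Thaler and Williamson [3] and Huang and Viola [13]. They show that approximating a threshold function of noiseless bits in degree $T$, for $\sqrt{nk}\ll T\ll n$, takes coefficients of total size roughly $e^{nk/T}$. This corresponds to the constant-bias part of our formula. The noiseless problem is trivial for $T\ge n$, which is the range of statistical interest.

Our upper bound borrows four ideas: median elimination [9, 14], the interleaving of amplitude amplification with error reduction [12], the repair of a tentative answer by repeated search [4], and the simulation of signed distributions by weighted sampling [19]. Our lower bound uses Paturi's theorem [20]. One of its cases studies the posterior of the number of high arms, as is done for error probabilities in [16].

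## 3 The Limits of Debiasing

We begin with some intuition. Let every mean be $1/2$ or $1/2+\varepsilon$. The target jumps by $\varepsilon$ when the number of high arms passes from $k-1$ to $k$, so the mean of a nearly unbiased estimator must jump too. That mean is a polynomial in $\mu$. Small bias controls the polynomial at real points, and bounded variance controls it at complex points. Together they make it too smooth to jump.

**Theorem 3.1.** *Let $L\in[1,\infty]$. If an estimator with budget $T$ satisfies $\mathrm{Var}_\mu Z\le e^L\sigma^2$ for all $\mu\in[1/4,3/4]^n$, then*
$$\sup_{\mu\in[1/4,3/4]^n}|\mathbb E_\mu Z-\mu_{(k)}|\ \ge\ c\,\beta(L).$$

The proof is in Section 5.1 of the appendix. It has three cases, according to the information per arm $a=T\varepsilon^2/n$. For the smallest $a$, we make the gap $\varepsilon$ complex and truncate a Taylor series. For intermediate $a$, we make the prior probability of a high arm complex, and a potential function controls the likelihood ratio under every adaptive allocation. For large $a$, the algorithm may classify most arms correctly, but the posterior of the number of high arms keeps a variance of at least $cke^{-Ca}$. This last case produces the logarithm.

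**Remark 3.1.** Suppose the allocation is fixed deterministically in advance, as in round robin. Some two arms then receive at most $2T/n$ pulls in total. Give $k-1$ of the other arms mean $1$ and the rest mean $0$. Theorem 3.1 for two arms shows that the bias is at least $c\min\{1,n/T\}$, whatever the variance. For $T\ge n$, such allocations miss the floor in Example 2.3 by a factor of at least $c\sqrt{n/k}$.

## 4 Optimal Debiasing and Revenue

### 4.1 Bias Reduction with Signed Procedures

We prove the upper bound for every average of the top $k$ means. After normalization, these averages include the oracle welfare, generalized second price revenue and VCG revenue of a position auction with $k-1$ slots.

**Theorem 4.1.** *Let $L\ge L_0$, and let $\bar\mu=\sum_{j\le k}w_j\mu_{(j)}$ for a given probability vector $w$. There is an estimator with budget $T$ such that, for all $\mu\in[0,1]^n$,*
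$$|\mathbb E_\mu Z-\bar\mu|\le C\beta(L)\qquad\text{and}\qquad \mathbb E_\mu(Z-\bar\mu)^2\le e^L\sigma^2 .$$

The construction uses the following notion. Fix an exchange rate $\lambda\ge1$.

**Definition 4.1.** A *signed procedure* makes pulls and returns an output $Y$ in a finite set together with a real weight $W$. We require that
$$y\mapsto\mathbb E_\mu\big[W\mathbf 1\{Y=y\}\big]$$
be a probability distribution for every $\mu\in[0,1]^n$. We call it the *virtual law* of $Y$ and write $\widetilde{\mathbb E}$ for its expectation. The *cost* of the procedure is the supremum over all runs of
$$(\text{number of pulls})+\lambda\log\max\{1,|W|\}.$$

An ordinary algorithm is a signed procedure with $W=1$.

**Lemma 4.1.** *Let a randomized algorithm make a bounded number of adaptive calls to signed procedures, each with fresh pulls, and let it see only their outputs. Give its output the product of their weights. The result is a signed procedure. Its virtual law is the law the output would have if each call returned a sample from its own virtual law. Its cost is at most the largest total cost of a possible sequence of calls.*

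*Proof.* Condition on the caller's randomness and fix a sequence of outputs. This fixes the sequence of calls. By independence, the expected weight on this sequence is the product of its virtual probabilities. The cost bound holds because $\log\max\{1,|\cdot|\}$ is subadditive over products. ∎

Majority votes, union bounds and Markov's inequality can therefore be applied to virtual probabilities. The proof of Theorem 4.1, in Section 5.2, first constructs a signed search for a nearly best arm among $g$ arms at cost $O(\sqrt{\lambda g}/\varepsilon)$. It then selects a rough top-$k$ set and repairs it with these searches. This gives an output with virtual error $O(\varepsilon)$, and weighting the output turns virtual error into actual bias. The right exchange rate is $\lambda=T/\ell$.

### 4.2 Revenue Analysis

For the auction of Section 2.1, let $\widehat{\mathrm{rev}}=\rho_Ip_I$, where $I$ is a uniformly random winner. We assume it is integrable. For one slot this is the empirical revenue of [23], with an arbitrary pricing rule.

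**Corollary 4.1.** *Let $2\le k\le(n+1)/2$, and let $L$ be at least a sufficiently large universal constant. Consider bids in $[0,1]$ and CTRs in $[1/4,1]$. Among two-stage mechanisms with real prices and $\mathrm{Var}(\widehat{\mathrm{rev}})\le e^L\sigma^2$ on all such instances,*
$$\inf\ \sup_{b,\rho}\ \big|\mu_{(k)}-\mathbb E[\widehat{\mathrm{rev}}]\big|\ \asymp\ \beta(L).$$

The proof is in Section 5.3. For comparison, [23] bounds the single-slot revenue loss from one side by $O(\sqrt{(n/T)\log T})$, and by $O(n/T)$ once $T$ exceeds a gap-dependent threshold. Corollary 4.1 counts overcharging as well and needs no gap.

**Remark 4.1.** The prices that attain the upper bound may be negative or exceed the bid, and we make no incentive claim for them. The lower bound holds even though such prices are allowed. With a fixed number of slots and $T\ge n$, it shows that no correction with variance polynomial in $T$ improves on $\sqrt{n/T}$ by more than a factor $O(\sqrt{\log T})$.

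## 5 Appendix

### 5.1 Proof of Theorem 3.1

For $y\in\{0,1\}^N$, write $|y|$ for the number of ones. We use the following case of Paturi's theorem on symmetric functions.

**Lemma 5.1** (Paturi [20])**.** *Let $1\le k\le N$. A real polynomial within $1/3$ of $\mathbf 1\{|y|=k-1\}$ on $\{0,1\}^N$ has degree at least $c\sqrt{k(N-k+1)}$.*

The next lemma is a form of the classical two-constants theorem.

**Lemma 5.2.** *Let $h$ be a polynomial with $|h(z)|\le2e^A$ on the complex disc $|z|\le r$, where $A\ge0$. On this disc:*

*(a) if $|h|\le2$ on $[-r,r]$, then $|h(z)|\le2\exp(2A|z|/r)$;*

*(b) if $|h|\le2$ on $[0,r]$, then $|h(z)|\le2\exp(2A\sqrt{|z|/r})$.*

*Proof.* Take $r=1$. On the upper half disc, the bounded harmonic function $\omega(z)=\frac2\pi\arg\frac{1+z}{1-z}$ has boundary values $0$ on the diameter and $1$ on the arc. It satisfies $\omega(z)\le\frac4\pi\arctan|z|\le2|z|$. The maximum principle gives $\log|h/2|\le A\omega$. The lower half disc is symmetric. For (b), apply (a) to $h(z^2)$. ∎

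We also use a geometric sum. For any $D\ge0$,
$$|t_d|\le2e^D20^{-d}\ \text{ for all }d\quad\Longrightarrow\quad\sum_{d>D}|t_d|\le \frac{2e}{19}<0.3. \tag{5.1}$$

**Reduction to a bounded polynomial.** Let $c_0$ be a small universal constant. In this subsection $c$ and $C$ do not depend on $c_0$, and $o(1)$ denotes a quantity that tends to $0$ with $c_0$, uniformly in $n,k,T,L$. Put
$$\varepsilon=c_0\beta(L),\qquad a=T\varepsilon^2/n,\qquad H=3\ell\log(1/c_0),\qquad N=n-1 .$$
Then $k\le N$ and
$$a\le c_0^2\log(1+k/\ell)\le c_0^2k/\ell. \tag{5.2}$$
Suppose, for a contradiction, that the bias on $[1/4,3/4]^n$ is at most $\varepsilon/200$.

Given $N$ arms with means $x$, run the estimator twice independently. Simulate the $n$-th arm with mean $1/2+\varepsilon$ in the first run and $1/2$ in the second. Let $Z'$ be the first output minus the second, divided by $\varepsilon$. It uses at most $2T$ pulls. Its mean $F(x)$ is a polynomial of degree at most $T$, because the probability of each transcript of a run is such a polynomial.

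Raising one mean by $\varepsilon$ raises the $k$-th largest by an amount in $[0,\varepsilon]$. When $x=\frac12\mathbf 1+\varepsilon y$ with $y\in\{0,1\}^N$, this amount is $\varepsilon\mathbf 1\{|y|=k-1\}$. Hence
$$|F|\le2\ \text{ on }[1/4,3/4]^N,\qquad \big|F(\tfrac12\mathbf 1+\varepsilon y)-\mathbf 1\{|y|=k-1\}\big|\le0.01. \tag{5.3}$$
If $L<T$, then (2.1) gives, on the same cube,
$$\mathbb E_x Z'^2\le 2Le^L/c_0^2+4\le e^{2H}. \tag{5.4}$$
Write $\mathbb E_0$ for expectation at $x=\frac12\mathbf 1$. Let $g(j)$ be the average of $F(\frac12\mathbf 1+\varepsilon y)$ over $|y|=j$.

**Case 1: $a\le c_0\sqrt{k/n}$.** This case includes all $L\ge T$, since then $T\varepsilon^2\le T\varepsilon\le c_0\sqrt{nk}$.

Fix $y\in\{0,1\}^N$ and let $h(z)=F(\frac12\mathbf 1+zy)$. We claim that
$$|h(z)|\le2\exp(H+4T|z|^2)\qquad\text{for complex }|z|\le1/4. \tag{5.5}$$
Let $i_t$ be the arm of the $t$-th pull and $s_t=\pm1$ its outcome. A change of measure gives the polynomial identity
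$$h(z)=\mathbb E_0\Big[Z'\prod_t(1+2zy_{i_t}s_t)\Big].$$
Each factor has conditional second absolute moment at most $1+4|z|^2$. For $L<T$, the claim follows from (5.4) and Cauchy-Schwarz. For $L\ge T$, Bernstein's growth bound for a polynomial of degree $T$ bounded by $2$ on $[-1/4,1/4]$ gives $|h(z)|\le2(1+\sqrt2)^T\le2e^H$.

Apply Lemma 5.2(a) with
$$r=\min\{1/4,\ \max\{\sqrt{H/T},\,20\varepsilon\}\},\qquad A=H+4Tr^2 .$$
On $|z|\le20\varepsilon$ we obtain $|h|\le2e^D$, where
$$D=40A\varepsilon/r\le C\big(\varepsilon H+\varepsilon\sqrt{HT}+T\varepsilon^2\big)=o(1)\sqrt{nk}.$$
The last step uses $\ell\le T$, the bound $\varepsilon\sqrt{\ell T}\le c_0\sqrt{nk}$ from (5.2), and the assumption of this case.

Let $F_d$ be the homogeneous part of degree $d$ of $F(\frac12\mathbf 1+\cdot)$, so that $h(z)=\sum_dF_d(y)z^d$. Cauchy's estimate gives $|F_d(\varepsilon y)|\le2e^D20^{-d}$. By (5.1) and (5.3), the polynomial $\sum_{d\le D}F_d(\varepsilon y)$ is within $1/3$ of $\mathbf 1\{|y|=k-1\}$ for every $y$. Since $N-k+1\ge n/4$, this contradicts Lemma 5.1.

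In the remaining cases $\ell=L<T$, so (5.4) holds. Let $\Lambda_i$ be the likelihood ratio of the observed outcomes of arm $i$, for mean $1/2+\varepsilon$ against mean $1/2$. Define
$$G(q)=\sum_j\binom Njq^j(1-q)^{N-j}g(j)=\mathbb E_0\Big[Z'\prod_{i\le N}\big(1+q(\Lambda_i-1)\big)\Big].$$

**Lemma 5.3.** *If $0<u\le1/10$ and $q$ is complex with $|q|\le u$, then $|G(q)|\le\exp(H+48uT\varepsilon^2)$.*

*Proof.* Put $R(\Lambda)=1+u(\Lambda-1)$. The product $\prod_iR(\Lambda_i)$ is the likelihood ratio of the mixture in which the $y_i$ are independent Bernoulli($u$). Cauchy-Schwarz and (5.4) give
$$|G(q)|^2\le e^{2H}\,\mathbb E_0\prod_i\frac{|1+q(\Lambda_i-1)|^2}{R(\Lambda_i)} .$$
Let $\alpha=2\,\mathrm{Re}\,q-u$ and $\psi(\Lambda)=\Lambda-1-\log\Lambda$. We have $R(\Lambda)\ge u(1+\Lambda)$ and $\psi(\Lambda)\ge(\Lambda-1)^2/(2(1+\Lambda))$. Therefore
$$\frac{|1+q(\Lambda-1)|^2}{R(\Lambda)}=1+\alpha(\Lambda-1)+\frac{|q-u|^2(\Lambda-1)^2}{R(\Lambda)}\le\Phi(\Lambda),$$
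where $\Phi(\Lambda)=1+\alpha(\Lambda-1)+8u\psi(\Lambda)$. Since $|\alpha|\le3u$ and $|\Lambda-1|\le1+2\psi(\Lambda)$, we have $\Phi\ge1/2$.

Under $\mathbb E_0$, a pull of arm $i$ leaves $\Lambda_i$ unchanged in conditional expectation. It raises $-\log\Lambda_i$ in conditional expectation by $-\frac12\log(1-4\varepsilon^2)\le3\varepsilon^2$. So $\Phi(\Lambda_i)$ grows in conditional expectation by at most $24u\varepsilon^2\le48u\varepsilon^2\Phi(\Lambda_i)$, and the other factors do not change.

The product $\prod_i\Phi(\Lambda_i)$ starts at $1$. Whichever arms are pulled, its final expectation is at most $(1+48u\varepsilon^2)^{2T}$. ∎

**Case 2: $c_0\sqrt{k/n}<a\le c_0^{3/2}$.** Here $k/n<c_0$, so $u_0:=40k/N\le1/10$. We have $|G|\le2$ on $[0,1]$. Apply Lemmas 5.3 and 5.2(b) with radius
$$u=\min\{1/10,\ \max\{H/(na),\,u_0\}\}$$
and $A=H+48una$. On $|q|\le u_0$ we obtain $|G|\le2e^D$, where
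$$D=2A\sqrt{u_0/u}\le C\big(H\sqrt{k/n}+\sqrt{Hak}+ak\big)=o(1)\,k .$$
The last step uses $Ha\le3c_0^2\log(1/c_0)k$ from (5.2), together with $\sqrt{k/n}<a/c_0$ and $a\le c_0^{3/2}$.

Write $g$ in Newton's form, $g(j)=\sum_d\binom jd\Delta_d$. Then $G(q)=\sum_d\binom Nd\Delta_dq^d$. For $0\le j\le2k$, Cauchy's estimate gives
$$\Big|\binom jd\Delta_d\Big|\le\Big(\frac{2k}N\Big)^d\binom Nd|\Delta_d|\le2e^D20^{-d}.$$
By (5.1) and (5.3), the polynomial $\sum_{d\le D}\binom{|y|}d\Delta_d$ is within $1/3$ of $\mathbf 1\{|y|=k-1\}$ on $\{0,1\}^{2k}$. Lemma 5.1 requires $D\ge ck$, a contradiction.

**Case 3: $a>c_0^{3/2}$.** By (5.2),
$$k\ge k/L\ge\exp(c_0^{-1/2})-1. \tag{5.6}$$
Draw the $y_i$ independently from Bernoulli($u$), where now $u=k/n\le3/4$. Let $p(j)$ be the probability that $|y|=j$. Both $k-1$ and $k$ are modes of $p$. Their common probability $p_*$ is at least $c/\sqrt k$ by Chebyshev's inequality. The sequence $\gamma(j)=p(j)g(j)$, extended by zero to $\mathbb Z$, satisfies
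$$\|\gamma\|_\infty\le2p_*,\qquad|\gamma(k)-\gamma(k-1)|\ge0.98\,p_*. \tag{5.7}$$

Given the transcript and the internal randomness, the $y_i$ are independent with means $\pi_i=u\Lambda_i/(1-u+u\Lambda_i)$. Let $v=\sum_i\pi_i(1-\pi_i)$. The Fourier transform of $\gamma$ is $\hat\gamma(\varphi)=\mathbb E[Z'e^{\mathrm i\varphi|y|}]$. Conditioning and then applying Cauchy-Schwarz gives
$$|\hat\gamma(\varphi)|^2\le e^{2H}\,\mathbb E\prod_i|1-\pi_i+\pi_ie^{\mathrm i\varphi}|^2\le e^{2H}\,\mathbb E\,e^{-2(1-\cos\varphi)v}. \tag{5.8}$$

To bound $v$ from below, generate the outcome sequence of each arm in advance. Let $m=\lfloor4T/N\rfloor$, so that $m\varepsilon^2\le8a$. Given $y_i$, the log likelihood ratio of arm $i$ is a random walk. Its steps have absolute value at most $3\varepsilon$, and its drift has absolute value at most $4\varepsilon^2$. By Kolmogorov's inequality, with probability at least $0.9$ it stays within $C(1+a)$ of zero for its first $m$ steps.

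These events are independent across arms. Except with probability $e^{-cN}$, they hold for at least $3N/4$ arms. On every run, at least $N/2$ arms are pulled at most $m$ times. So, outside the exceptional event, at least $N/4$ arms end with $|\log\Lambda_i|\le C(1+a)$. Since $\pi_i(1-\pi_i)\ge u(1-u)e^{-|\log\Lambda_i|}$, we get
$$v\ge cke^{-Ca}\ge ck(1+k/L)^{-1/2}\ge c\sqrt{kL},$$
using (5.2) and (5.6). Also $N\ge k\ge\sqrt{kL}$.

By (5.6), $H+\log k=o(1)\sqrt{kL}$. Hence, for any fixed $\varphi_0>0$, (5.8) yields
$$\sup_{\varphi_0\le|\varphi|\le\pi}|\hat\gamma(\varphi)|=o(1)\,p_* .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $\varphi_0<1$, let $\kappa$ be the sequence with Fourier transform $\chi(\varphi/\varphi_0)$. Then $\kappa(j)=\varphi_0\check\chi(\varphi_0j)$, where $\check\chi$ is the inverse transform of $\chi$. It follows that
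$$\sum_j|\kappa(j)-\kappa(j-1)|\le\varphi_0\|\check\chi'\|_{L^1}=C\varphi_0.$$
Splitting $\gamma=\kappa*\gamma+(\gamma-\kappa*\gamma)$, we find
$$|\gamma(k)-\gamma(k-1)|\le C\varphi_0p_*+2\sup_{\varphi_0\le|\varphi|\le\pi}|\hat\gamma(\varphi)| .$$
Choosing first $\varphi_0$ and then $c_0$ small contradicts (5.7). This proves Theorem 3.1. ∎

### 5.2 Proof of Theorem 4.1

Throughout, $\varepsilon\in(0,1]$. We start with a version of median elimination [9, 14] that counts its mistakes.

**Lemma 5.4.** *Given $g\ge k$ arms and $\delta\in(0,1/2]$, an ordinary algorithm with at most $Cg\varepsilon^{-2}\log(1/\delta)$ pulls returns a set $S$ of $k$ arms such that, for all $j\le k$ and $t\ge1$,*
$$\mathbb E\big(j-\#\{i\in S:\mu_i\ge\mu_{(j)}-t\varepsilon\}\big)_+\le j\,\delta^{t^2}.$$
*Here ranks refer to the given $g$ arms.*

*Proof.* In round $s=1,2,\dots$, put $\varepsilon_s=0.8^s\varepsilon/4$ and $\delta_s=2^{-s}\delta/3$. If $g_s>k$ arms remain, pull each $\lceil2\varepsilon_s^{-2}\log(1/\delta_s)\rceil$ times. Keep the $g'=\max\{k,\lceil g_s/2\rceil\}$ arms with the best averages in this round. Since $g_s\le4g2^{-s}$, the total number of pulls is as claimed.

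Let $\theta_s=\mu_{(j)}-t\sum_{r<s}\varepsilon_r$. Let $j_s$ be the smaller of $j$ and the number of remaining arms with mean at least $\theta_s$, and mark $j_s$ such arms. Put $\theta'=\theta_s-t\varepsilon_s/2$. Let $U$ count the marked arms with average at most $\theta'$. Let $O$ count the arms with mean below $\theta_{s+1}$ and average above $\theta'$.

If all marked arms with average above $\theta'$ are kept, then $j_{s+1}\ge j_s-U$. Otherwise every kept arm has average above $\theta'$. In that case at least $(g'-O)_+\ge j_s(1-O/g')$ kept arms have mean at least $\theta_{s+1}$.

In both cases $j_s-j_{s+1}\le U+jO/g'$. By Hoeffding's inequality, the right side has conditional expectation at most $3j\delta_s^{t^2}$. Summing over $s$ proves the lemma. ∎

A *test* for a quantity $\phi(\mu)\in[0,1]$, with threshold $\theta$ and gap $\varepsilon$, is a signed procedure that answers yes or no. The virtual probability of yes must be at least $2/3$ if $\phi\ge\theta+\varepsilon$, and at most $1/3$ if $\phi\le\theta$. We always have $0\le\theta\le1-\varepsilon$.

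A majority of $O(\log(1/\delta))$ copies of a test has virtual error at most $\delta$. By exchanging successes and failures, every statement below about maxima also holds for minima.

**Lemma 5.5.** *Suppose $\phi$ has tests of cost at most $\Psi(w)$ for every gap $w$ and every threshold, where $w\Psi(w)$ is nonincreasing. Then a signed procedure of cost $C\Psi(\varepsilon)$ achieves $\widetilde{\mathbb E}|Y-\phi|\le5\varepsilon$.*

*Proof.* Start with the interval $[0,1]$. Given the interval $[x,x+3w]$, test with threshold $x+w$ and gap $w$. Keep the upper two thirds after yes and the lower two thirds after no. Stop when the length is at most $3\varepsilon$, and output the left endpoint.

Amplify the $i$-th step from the end to error $4^{-i}$. Its gap exceeds $(3/2)^{i-1}\varepsilon$, so it costs at most $Ci(2/3)^i\Psi(\varepsilon)$. This step is the first to lose $\phi$ with virtual probability at most $4^{-i}$, and the final error is then at most $3\varepsilon(3/2)^i$. The expected error is therefore at most $3\varepsilon\sum_{i\ge0}(3/8)^i\le5\varepsilon$. ∎

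**Lemma 5.6.** *The largest mean of $g$ given arms has a test with gap $\varepsilon$ and cost at most $C\min\{g/\varepsilon^2,\sqrt{\lambda g}/\varepsilon\}$.*

*Proof.* Apply Lemma 5.4 with $k=1$, accuracy $\varepsilon/3$ and $\delta=0.1$, and then estimate the survivor's mean. This is an ordinary test of cost $Cg/\varepsilon^2$, which settles the case $g\le\lambda\varepsilon^2$.

Assume $g>\lambda\varepsilon^2$. Divide the arms into $m\le2g/b$ blocks of size at most $b=\lceil\lambda\varepsilon^2\rceil$.

*Testing a block.* We show that a block can be tested at cost $s_0=C\sqrt{\lambda b}/\varepsilon$. Note that $s_0\ge\lambda$. If $\lambda\varepsilon^2\ge1$, the ordinary test suffices.

Otherwise the block is a single arm. Mix a pull, with equal probabilities, with an artificial Bernoulli($1-\theta-\varepsilon/2$) variable. Under the two hypotheses, the resulting coin has mean at least $1/2+\varepsilon/4$ or at most $1/2-\varepsilon/4$. Take the majority of an odd number $M\in[\lambda,3\lambda]$ of such coins. As a function of the coin's mean $1/2+x$, the success probability of the majority has derivative at least $c\sqrt M(1-4x^2)^{M/2}$. So the majority has a mean $p$ at distance at least $c\varepsilon\sqrt\lambda$ from $1/2$, on the correct side.

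By Jackson's theorem, there is a polynomial $Q:[0,1]\to[0,1]$ of degree $d\le C/(\varepsilon\sqrt\lambda)$ that maps these two ranges of $p$ into $[2/3,1]$ and $[0,1/3]$. By Bernstein's growth bound and Cauchy's estimate, its coefficients satisfy $\sum_j|Q_j|\le C^d$. With independent majorities $X_1,\dots,X_d$, the statistic $\sum_jQ_jX_1\cdots X_j$ has mean $Q(p)$. It uses at most $dM$ pulls and has absolute value at most $C^d$.

Define the cost of a statistic $X$ as in Definition 4.1, with $X$ in place of $W$. The statistic above costs $Cd\lambda\le C\sqrt\lambda/\varepsilon$. We use the following rules.

- Costs add when independent statistics are multiplied.
- A fixed affine map adds $O(\lambda)$ to the cost.
- A signed coin $(Y,W)$ gives the statistic $WY$ at no extra cost.
- A statistic $X$ whose mean always lies in $[0,1]$ gives a signed coin with that virtual mean, at extra cost $O(\lambda)$. Toss a fair coin $Y$, and put $W=2X$ if $Y=1$ and $W=2(1-X)$ otherwise.

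The last rule completes the block test.

*Combining the blocks.* We use a polynomial form of the recursion in [12]. Let $p_{i,r}$ be the virtual probability of yes for a majority of $Cr$ tests of block $i$, with $C$ chosen so that the error is at most $1000^{-r}$. Define
$$a_j=\frac1m\sum_{i=1}^m\prod_{r=1}^jp_{i,r},\qquad P_j=a_j\prod_{r=1}^{j-1}(3-4P_r)^2,\qquad P=1-\prod_{j=1}^J(1-P_j),$$
where $J$ is the least integer with $9^{J-1}\ge m$.

Since $a_{j+1}\le a_j$, we have $0\le P_{j+1}\le P_j(3-4P_j)^2$. The map $x\mapsto x(3-4x)^2$ sends $\sin^2\vartheta$ to $\sin^23\vartheta$. Thus $P$ and all the $P_j$ lie in $[0,1]$ for every $\mu$, including when some means fall inside the gap.

Choosing a random block gives a statistic with mean $a_j$ and cost $Cj^2s_0$. Using independent copies for all factors gives a statistic with mean $P_j$ and cost
$$s_j\le Cj^2s_0+2\sum_{r=1}^{j-1}s_r .$$
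The partial sums $\Sigma_j=s_1+\dots+s_j$ satisfy $\Sigma_j\le3\Sigma_{j-1}+Cj^2s_0$, so $\Sigma_J\le C3^Js_0$. We obtain a signed coin with virtual mean $P$ at cost $C\sqrt m\,s_0\le C\sqrt{\lambda g}/\varepsilon$.

If all means are at most $\theta$, then $P\le\sum_j9^{j-1}1000^{-j}<0.002$.

If some mean is at least $\theta+\varepsilon$, then $a_J\ge0.99/m$. Were $\sum_{j\le J}P_j\le0.1$, we would have
$$P_J\ge\frac{0.99}m\,9^{J-1}\Big(1-\frac83\cdot0.1\Big)>0.7,$$
which is absurd. Hence $P\ge1-e^{-0.1}>0.09$. A constant number of repetitions distinguishes $0.002$ from $0.09$. ∎

**Lemma 5.7.** *There is a signed procedure of cost $C\sqrt{\lambda g}/\varepsilon$ that returns one of $g$ given arms, say $I$, with $\widetilde{\mathbb E}[\max_i\mu_i-\mu_I]\le\varepsilon$.*

*Proof.* In step $s=1,2,\dots$, split the remaining arms into two nearly equal halves. Use Lemmas 5.5 and 5.6 to estimate the maximum of each half with virtual mean absolute error $0.8^s\varepsilon/8$. Keep the half with the larger estimate, and stop at one arm.

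The loss in a step is at most the sum of its two errors, so the total expected loss is at most $\varepsilon$. Step $s$ costs $C(0.8\sqrt2)^{-s}\sqrt{\lambda g}/\varepsilon$, which is summable. ∎

**Lemma 5.8.** *The mean $\mu_{(k)}$ has a test with gap $\varepsilon$ and cost $C\Psi(\varepsilon)$, where*
$$\Psi(\varepsilon)=\frac n{\varepsilon^2}\log\Big(1+\varepsilon\sqrt{\lambda k/n}\Big).$$

*Proof.* Since $\Psi(\varepsilon/3)\le9\Psi(\varepsilon)$, it is enough to achieve gap $3\varepsilon$. Let $x=\lambda k\varepsilon^2/n$. Then $\Psi(\varepsilon)\asymp\sqrt{\lambda nk}/\varepsilon$ if $x<1$, and $\Psi(\varepsilon)\asymp n\varepsilon^{-2}\log(1+x)$ otherwise. All probabilities in this proof are virtual.

We will find a set $S$ of $k$ arms whose smallest mean is at least $\mu_{(k)}-2\varepsilon$ with probability at least $0.97$. That smallest mean never exceeds $\mu_{(k)}$. We can then finish by testing it with Lemma 5.6, with gap $\varepsilon$ and error $0.1$, at cost $C\Psi(\varepsilon)$.

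*Filling vacancies.* If $|S|=k-j$, at least $j$ arms outside $S$ have mean at least $\mu_{(k)}$. Draw $\lceil(n/j)\log(1/\delta)\rceil$ arms uniformly with replacement from outside $S$. Apply Lemma 5.7 to them with accuracy $\varepsilon\delta$, and add the result to $S$.

The draw misses all $j$ good arms with probability at most $\delta$. By Markov's inequality, the added arm therefore has mean below $\mu_{(k)}-\varepsilon$ with probability at most $2\delta$. Summing over $j\le d$ shows that filling $d$ vacancies costs at most
$$C\sqrt{\lambda nd\log(1/\delta)}\,/(\varepsilon\delta). \tag{5.9}$$

*The invariant.* For $r\ge0$ put
$$\eta_r=10^{-5}2^{-r},\qquad\varepsilon_r=2^{-r-1}\varepsilon,\qquad\theta_r=\mu_{(k)}-\varepsilon-\sum_{s<r}\varepsilon_s .$$
Let $d_0=\lceil k/\max\{1,x\}\rceil$ and $d_r=\lceil d_0/100^r\rceil$. Invariant $r$ says that at most $\eta_rd_r$ arms of $S$ have mean below $\theta_r$. The levels $\theta_r$ are used only in the analysis.

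If $x\ge1$, initialize $S$ by Lemma 5.4 with $\delta=\eta_0/(100x)$. If $x<1$, fill $k$ vacancies with $\delta=\eta_0/200$. Either way the cost is $C\Psi(\varepsilon)$, and the expected number of arms below $\theta_0$ is at most $\eta_0d_0/100$. So invariant $0$ fails with probability at most $0.01$.

*Repair.* For $r=0,1,\dots$, as long as $d_r\ge2$, do the following.

1. Partition $S$ uniformly at random into $d_r$ groups whose sizes differ by at most one.
2. Remove from each group the arm returned by the minimum version of Lemma 5.7, with accuracy $\varepsilon_r\eta_r^2$.
3. Fill the $d_r$ vacancies with $\delta=\eta_r^2$.

Assume invariant $r$, and consider an arm of $S$ with mean below $\theta_{r+1}$. Two given arms share a group with probability at most $1/d_r$. So this arm's group contains another arm below $\theta_r$ with probability at most $\eta_r$. If it does not, the arm is the group's minimum by a margin exceeding $\varepsilon_r$, and it survives with probability at most $\eta_r^2$.

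The expected number of arms below $\theta_{r+1}$ after the round is thus at most
$$\eta_rd_r(\eta_r+\eta_r^2)+2\eta_r^2d_r\le4\eta_r^2d_r .$$
Since $\eta_{r+1}d_{r+1}\ge\eta_rd_r/200$, invariant $r+1$ fails with probability at most $800\eta_r$. These probabilities sum to less than $0.02$. When $d_r=1$, the invariant says that no arm of $S$ has mean below $\theta_r\ge\mu_{(k)}-2\varepsilon$.

*Cost.* By Lemma 5.7 and (5.9), round $r$ costs at most $C8^r\sqrt{\lambda nd_r(r+1)}/\varepsilon$, whatever the earlier outputs were. If the round is run, then $d_r\ge2$, and so $d_r\le 4\cdot100^{-r}k/\max\{1,x\}$. The rounds together cost at most
$$\frac C\varepsilon\sqrt{\frac{\lambda nk}{\max\{1,x\}}}\le C\Psi(\varepsilon).\qquad∎$$

**A pilot estimate.** We claim that at most $T/2$ ordinary pulls give estimates $Z_1,\dots,Z_k$ with $\mathbb E(Z_j-\mu_{(j)})^2\le C\sigma^2$. Let $\varepsilon'$ be a large constant multiple of $\sigma$. If $\varepsilon'\ge1$, take $Z_j=0$.

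Otherwise run Lemma 5.4 with accuracy $\varepsilon'$ and $\delta=1/(2k)$. Pull each survivor $C\varepsilon'^{-2}\log(2k)$ more times, and let $Z_j$ be the $j$-th largest of the new averages. By Lemma 5.4 and Hoeffding's inequality,
$$\mathbb P\big(|Z_j-\mu_{(j)}|>2t\varepsilon'\big)\le2\cdot2^{-t^2}\qquad(t\ge1).$$
The number of pulls is $Cn\varepsilon'^{-2}\log(2k)\le T/2$. This proves the claim.

**The estimator.** Let $\lambda=T/\ell$ and $\varepsilon=C_1\beta(L)$, where $C_1$ is a large constant. If $\varepsilon\ge1$, output $\sum_jw_jZ_j$, which has bias at most $1\le C_1\beta(L)$ and mean squared error $C\sigma^2$.

Otherwise $\varepsilon^2=C_1^2(n/T)\log(1+k/\ell)$. Hence $\varepsilon\sqrt{\lambda k/n}\le C_1k/\ell$ and
$$\Psi(\varepsilon)\le\frac n{\varepsilon^2}\,C_1\log(1+k/\ell)=T/C_1 .$$
The function $\Psi$ increases with $k$, and $w\Psi(w)$ decreases with $w$. So for each $j\le k$, Lemmas 5.5 and 5.8 give a signed procedure $(Y,W)$ with $\widetilde{\mathbb E}|Y-\mu_{(j)}|\le5\varepsilon$ and cost at most $T/8$. It makes at most $T/8$ pulls and has $|W|\le e^{\ell/8}$.

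Draw $J$ from $w$ and run the procedure for rank $J$, independently of the pilot. Let $[\,\cdot\,]_\tau$ denote clipping to $[-\tau,\tau]$, where $\tau=e^{\ell/8}\sigma$. Output
$$Z=\sum_jw_jZ_j+W\,[Y-Z_J]_\tau .$$

Given the pilot and $J=j$, the second term has mean $\widetilde{\mathbb E}[Y-Z_j]_\tau$. This is within $5\varepsilon$ of $[\mu_{(j)}-Z_j]_\tau$, which in turn is within $(\mu_{(j)}-Z_j)^2/\tau$ of $\mu_{(j)}-Z_j$. By (2.1),
$$|\mathbb EZ-\bar\mu|\le5\varepsilon+C\sigma e^{-\ell/8}\le C\beta(L).$$
Finally, $\mathbb E(Z-\bar\mu)^2\le C\sigma^2+2e^{\ell/2}\sigma^2\le e^L\sigma^2$ for $L\ge L_0$. This proves Theorem 4.1. Taking $w_k=1$ and using Theorem 3.1 proves Theorem 2.1. ∎

### 5.3 Proof of Corollary 4.1

For the lower bound, let all bids be $1$. We may assume that the revenue bias is at most $1$. Display ad $I$ a further $T$ times, and let $Z$ be $p_I$ times its click frequency in these displays. Then $\mathbb EZ=\mathbb E[\widehat{\mathrm{rev}}]$. Since $|p_I|\le4|\widehat{\mathrm{rev}}|$ and $1/T\le\sigma^2$,
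$$\mathrm{Var}\,Z\le\mathrm{Var}(\widehat{\mathrm{rev}})+\frac4T\,\mathbb E\big[\widehat{\mathrm{rev}}^2\big]\le Ce^L\sigma^2 .$$
Theorem 3.1, with budget $2T$ and parameter $L+C$, gives the bound.

For the upper bound, zero prices suffice if $T<4$. Otherwise compute the estimate $Z$ of $\mu_{(k)}$ from Theorem 4.1, with budget $\lfloor T/2\rfloor$ and parameter $L/2$. Choose the winners by any rule that uses at most $T/4$ separate displays. Display each winner $m=\lfloor T/(4k)\rfloor$ more times. If winner $i$ receives $X_i$ clicks in these displays, set
$$p_i=Z\,\frac{m+1}{X_i+1}.$$

Then $\widehat{\mathrm{rev}}=ZR$, where $R=\rho_I(m+1)/(X_I+1)$ is independent of $Z$. The inverse factorial moments of the binomial distribution give
$$\mathbb E[R\mid I]=1-(1-\rho_I)^{m+1},\qquad\mathbb E[R^2\mid I]\le1+\frac3{(m+1)\rho_I}.$$
Since $\rho_I\ge1/4$, both $|\mathbb ER-1|$ and $\mathbb E(R-1)^2$ are at most $C/(m+1)\le C\min\{1,k/T\}$. This quantity is at most $C\beta(L)$, and also at most $C\sigma^2$.

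The revenue bias is therefore at most $C\beta(L)$. The variance is at most $Ce^{L/2}\sigma^2$, which is at most $e^L\sigma^2$ for $L$ large enough. ∎

## References

[1] R. Berman, W. W. Zhang, and H. Zhao. Valuing winners: When and how to correct for selection bias in randomized experiments. arXiv:2605.18887, 2026.

[2] S. Blumenthal and A. Cohen. Estimation of the larger of two normal means. *Journal of the American Statistical Association*, 1968.

[3] A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.

[4] H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf. Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 2007.

[5] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

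[6] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 2023.

[7] I. D. Dhariyal, D. Sharma, and K. Krishnamoorthy. Non-existence of unbiased estimators of ordered parameters. *Statistics*, 1985.

[8] H. Doss and J. Sethuraman. The price of bias reduction when there is no unbiased estimate. *Annals of Statistics*, 1989.

[9] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 2006.

[10] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[11] K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.

[12] P. Høyer, M. Mosca, and R. de Wolf. Quantum search on bounded-error inputs. In *ICALP*, 2003.

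[13] X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory*, 2022.

[14] S. Kalyanakrishnan and P. Stone. Efficient selection of multiple bandit arms: Theory and practice. In *ICML*, 2010.

[15] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

[16] N. Karpov, Q. Zhang, and Y. Zhou. Collaborative top distribution identifications with limited interaction. arXiv:2004.09454, 2020.

[17] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[18] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. In *STOC*, 1999.

[19] H. Pashayan, J. J. Wallman, and S. D. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Physical Review Letters*, 2015.

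[20] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. In *STOC*, 1992.

[21] H. van Hasselt. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.

[22] I. Viakhirev, K. Borodin, and G. Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.

[23] M. Xu, T. Qin, and T.-Y. Liu. Estimation bias in multi-armed bandit algorithms for search advertising. In *NIPS*, 2013.
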